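# Distributed Max-Flow with No Storage on the Edges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goldberg's pulse algorithm reduced the memory of a distributed max-flow computation to a constant number of words per edge. We ask whether the edges need any memory, and show that they do not.

Consider a connected synchronous network with $n$ vertices, $m$ directed edges, and read-only integer capacities at most $U$, where $n$ and $U$ are known. For every fixed $\varepsilon>0$, a deterministic algorithm finds an exact maximum flow and a minimum cut in $O(n^{1+\varepsilon}\log (nU))$ pulses, using $O(\log (nU))$ bits at each vertex, whatever its degree. The flow on an edge is recomputed from its capacity and the memories of its two ends. For this form of output the memory is optimal up to a constant factor, and $\Omega(n)$ pulses are necessary in the worst case.

The flow found may be fractional. A second algorithm, taking $O(n^2m)$ pulses, finds an integral flow in the same memory. It also handles real capacities with a constant number of registers per vertex.

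**Keywords:** network flow, distributed algorithm, bounded memory, accelerated gradient method.

## 1. Historical Background

In 1982, Shiloach and Vishkin [SV 1982] gave an $O(n^2\log n)$ parallel max-flow algorithm. In 1985, Goldberg [Gold 1985] introduced the method now called push-relabel (see also [GT 1988]). His algorithm takes $O(n^2)$ pulses. Its advantage as a distributed algorithm was storage: a processor needs memory only in proportion to its degree.

Later work improved the time. Ghaffari et al. [GKKLP 2015] approximate undirected flows in $(\sqrt n+D)n^{o(1)}$ rounds, where $D$ is the diameter. Following Forster et al. [FGLPSY 2021], de Vos [Vos 2023] solves the exact directed problem with polynomially bounded capacities in $n^{1/2+o(1)}(\sqrt n+D)$ randomized rounds. All these algorithms keep a flow value for each edge.

Memory has been studied in the streaming model. Liu et al. [LSZZZ 2023] solve weighted bipartite matching in $\tilde O(n)$ space. For capacitated flows, van den Brand, Song, and Weng [BSW 2026] use $\tilde O(n^{1.5})$ words of central memory and $\tilde O(\sqrt n)$ passes. Their algorithm is randomized and returns edge flows up to a small error. Trabelsi [Trab 2026] showed that one $O(\log(nU))$-bit potential per vertex can *certify* the maximum flow value, through a flow that is approximately conserved.

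We ask whether a network can *compute* an exact maximum flow when each vertex has only that many bits at all times. Such a vertex cannot in general remember even which of its edges are saturated. We have not found this question in the literature. The answer is yes (Theorem 1). For polynomially bounded integer capacities the whole network uses $O(n)$ words and $O(n^{1+\varepsilon})$ pulses. This is less time than Goldberg's bound, and less than de Vos's when the diameter is large.

Several ingredients are borrowed. Flows driven by potential differences go back at least to [Min 1960], and exponential potentials for local flow algorithms appear in [AL 1994]. Storing a flow as a sequence of vertex potentials is the idea of [BSW 2026]. Our label update is Nesterov's accelerated method [Nest 1983] in the style of [Tseng 2008]; acceleration was applied to undirected flows in [LRS 2013]. The final correction uses the structure of minimum cuts [PQ 1980] and routing on two trees [GR 1998], [HT 2007].

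The main new step is Claim 2. If each vertex has separate labels for entering and leaving flow, the accelerated method keeps its own smoothness constant bounded, regardless of degrees and capacities.

## 2. Definitions and Notation

Let $G=(V,E)$ be a directed graph without loops or parallel edges, with source $s$ and sink $t$. Except in Section 5.3, capacities $c(v,w)$ are integers between 1 and $U$ on $E$, and zero elsewhere. Two vertices joined in either direction are *neighbors*, and form a *link*. We assume that the links connect $V$. Logarithms are binary.

A *pseudo-flow* is a function $f$ on $V\times V$ with $f(v,w)=-f(w,v)$ and $f\le c$. Its *residual capacity* is $r_f=c-f$. The *excess* at $v$ is $e_v(f)=\sum_w f(w,v)$; we allow it to be negative.

Let $\nu$ be the maximum flow value, an integer. Every maximum flow has the excess vector $e^*$ with $e^*_t=\nu$, $e^*_s=-\nu$, and zeros elsewhere. Define

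$$\mathrm{err}(f)=\sum_{v\in V}|e_v(f)-e^*_v|.$$

A pseudo-flow is a maximum flow exactly when its error is zero.

**The model.** Vertices have distinct $O(\log n)$-bit names, know $n$ and $U$, know whether they are $s$ or $t$, and start together. In a *pulse*, each vertex broadcasts its memory to its neighbors. It reads their messages once each, one at a time, in arbitrary order. While reading a message it can see the two capacities of that link. Scratch space counts as memory. At the end, $f(v,w)$ must be computable from $c(v,w)$, $c(w,v)$, and the memories of $v$ and $w$.

## 3. Algorithm Description

The algorithm has two stages. The first builds a pseudo-flow in *layers*, each of which divides a bound on the error by $R$. Here $R$ is any power of two with $2\le R\le n$. The second stage removes the remaining error.

Let $N$ be the least power of two with $N\ge n$, and put

$$h=1+\log N,\qquad H=8hnR,\qquad B=3H,$$

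$$\theta=\frac1{64B},\qquad K=640B\lceil\log B\rceil,\qquad \eta=2^{-10\lceil\log B\rceil}.$$

Note that $B\ge48nR\ge96n$.

A layer starts from a pseudo-flow $f$ and a power of two $F\ge\mathrm{err}(f)$. *Within a layer we measure flow in units of $F$*, so that $\mathrm{err}(f)\le1$.

Split each vertex $v\ne s,t$ into an *entry node* $v^-$ and an *exit node* $v^+$. These are the *free* nodes. The terminals are not split: $s^\pm=s$ and $t^\pm=t$. Each split vertex has an *inner arc* $a=(v^-,v^+)$ of capacity $u_a=1$. Each ordered pair of neighbors has an *outer arc* $a=(v^+,w^-)$ of capacity $u_a=\min(1,r_f(v,w))$. For every $v\in V$, the node $i=v^-$ has supply $b_i=e_v(f)$. Free exit nodes have supply zero.

For arc values $0\le g\le u$, the *surplus* $\sigma_i(g)$ of node $i$ is $b_i$ plus inflow minus outflow. Adding $g$ to $f$ gives the pseudo-flow

$$(f+g)(v,w)=f(v,w)+g_{(v^+,w^-)}-g_{(w^+,v^-)}.$$

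Its excess at a vertex is the total surplus of that vertex's nodes.

A *labeling* $x$ gives each node a number in $[0,B]$, with $x_t=H$ and $x_s=2H$. The *drop* of $a=(i,j)$ is $d_a(x)=x_i-x_j$. Let $\gamma(d)$ be zero for $d\le0$, equal to $2^d-1$ at positive integers, and linear between consecutive integers. A labeling determines the arc values

$$g_a(x)=\varphi_a(d_a(x)),\qquad \varphi_a(d)=\min\big(u_a,\ \gamma(d)/N\big).$$

We write $\sigma_i(x)$ for $\sigma_i(g(x))$. Figure 1 gives the first stage. Terminal labels keep their fixed values in all the labelings shown.

```
procedure STAGE_1;
begin
    f ← 0;  F ← least power of two that is at least 2nU;
    while F > 1/n⁴ do begin LAYER; F ← F/R end;
end;

procedure LAYER;
begin
    ∀ free i:  x_i ← 0;  z_i ← 0;
    repeat K times begin                       (* one pulse *)
        y ← (1−θ)x + θz;
        ∀ free i:  z'_i ← point of [0,B] nearest to (1−θ)z_i + Bσ_i(y);
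        x' ← (1−θ)x + θz';
        x, z ← x', z' rounded down to multiples of η;
    end;
    save x;                    (* f now stands for f + g(x) *)
end;
```

Figure 1: The First Stage

Intuitively, each label $x_i$ drifts toward a target $z_i$. A surplus raises the target and a shortage lowers it. No flow is ever recorded. To evaluate $f$ on a link, one replays the layers on that link from the saved labels of its two ends.

The second stage starts from the final $f$. Call an ordered pair *wide* if $r_f(v,w)\ge n^{-2}$. A *component* is a strongly connected component of the graph of wide pairs.

1. The terminals learn $\nu$ by rounding their excesses to the nearest integer.
2. On each link between different components, saturate the direction that is not wide. Call the result $f_1$.
3. In each component choose a root, and a spanning in-tree and out-tree of wide pairs. Each vertex with $e_v(f_1)>e^*_v$ sends the difference to the root along the in-tree. Each vertex with $e_v(f_1)<e^*_v$ receives the difference from the root along the out-tree.

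The source side of the output cut is the set reachable from $s$ by wide pairs.

**Remark:** At an unsplit vertex, a large inflow and a large outflow could cancel. The label would not react, although the surplus would be very sensitive to it, and this would force small steps. At a free node all outer arcs point the same way, so a large flow always produces a reaction.

## 4. Correctness of the Algorithm

We first analyze one layer. The *load* $T_i(x)$ of a free node is the sum of $g_a(x)$ over its outer arcs. There are fewer than $N$ such arcs.

**Claim 1:** (a) Each $\varphi_a$ is continuous and non-decreasing, is zero for $d\le0$, and equals $u_a$ for $d\ge h$.

(b) Its slope at $d$, where defined, is at most $\varphi_a(d)+1/N\le2$.

(c) If labelings $p$ and $q$ differ by at most $1/2$ at every node, then $T_i(p)\le2T_i(q)+1$.

**Proof:** Part (a) follows from $\gamma(h)=2N-1\ge N$. For (b), the slope of $\gamma$ at $d>0$ is $2^{\lfloor d\rfloor}\le\gamma(d)+1$. For (c), we have $\gamma(d+1)\le2\gamma(d)+1$ for all $d$, and hence $\varphi_a(d+1)\le2\varphi_a(d)+1/N$. Sum this over the outer arcs at $i$. •

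In any pulse, the labelings $x,y,x'$ differ pairwise by at most $\theta B=1/64$ at each node.

**Claim 2:** Throughout the layer, $T_i(x)\le8$ at every free node.

**Proof:** Initially only arcs leaving a terminal have positive drop, so $T_i(x)\le2$. We show that in each pulse

$$T_i(x')\le\max(7,T_i(x)).\tag{1}$$

If $T_i(y)<3$, this follows from Claim 1(c). Suppose $T_i(y)\ge3$.

If $i$ is an exit node, then $\sigma_i(y)\le1-3$, so $z'_i=0$. All its outer arcs leave it. If $i$ is an entry node, then $|b_i|\le\mathrm{err}(f)\le1$ gives $\sigma_i(y)\ge-1+3-1=1$, so $z'_i=B$. All its outer arcs enter it.

In both cases every outer arc $a$ at $i$ has $d_a(z')\le0$. Therefore

$$d_a(x')\le(1-\theta)d_a(x)\le\max(0,d_a(x)).$$

So $g_a(x')\le g_a(x)$, which proves (1).

Rounding changes a drop by at most $\eta$, and hence a load by at most $2n\eta$. The claim follows because $2n\eta K\le1$. •

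Regard the free labels as variables, and let $\|\cdot\|$ be the Euclidean norm on these fewer than $2n$ coordinates. Put $\mu=\theta/B=1/(64B^2)$, and define

$$\Psi(x)=\sum_a\int_0^{d_a(x)}\varphi_a(\tau)\,d\tau-\sum_{i\text{ free}}b_ix_i,\qquad \Phi(x)=\Psi(x)+\frac\mu2\|x\|^2.$$

The function $\Psi$ is convex, and $\partial_i\Psi=-\sigma_i$. Let $x^\circ$ be the labeling that minimizes $\Phi$.

**Claim 3:** In a given pulse, let $\ell(p)=\Psi(y)+\langle\nabla\Psi(y),p-y\rangle$. Then

$$\Psi(x')\le\ell(x')+20\|x'-y\|^2.$$

**Proof:** Every point of the segment from $y$ to $x'$ is within $1/64$ of $x$ at each node. By Claims 1(c) and 2, its loads are at most 17. By Claim 1(b), the slopes of the arcs at a free node then sum to at most $17+1+2=20$.

Put $w=x'-y$, which is zero at the terminals. Along the segment, $\Psi$ is continuously differentiable and piecewise quadratic. Its second derivative is

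$$\sum_{a=(i,j)}\varphi_a'\cdot(w_i-w_j)^2\le2\sum_{a=(i,j)}\varphi_a'\cdot(w_i^2+w_j^2)\le40\|w\|^2.$$

Integrate twice. •

**Claim 4:** At the end of the layer, $\|x-x^\circ\|\le B^{-2}$.

**Proof:** Define

$$\Lambda(x,z)=\Phi(x)-\Phi(x^\circ)+\frac\mu2\|z-x^\circ\|^2.$$

Fix a pulse. The function $L(p)=\ell(p)+\frac\mu2\|p\|^2$ is convex, and $L\le\Phi$. Put

$$J(p)=\theta L(p)+(1-\theta)\frac\mu2\|p-z\|^2.$$

Since $\theta/\mu=B$, this equals $\frac\mu2\|p-(1-\theta)z-B\sigma(y)\|^2$ plus a constant. Thus $z'$ minimizes $J$ over all labelings, and

$$J(z')+\frac\mu2\|z'-x^\circ\|^2\le J(x^\circ)\le\theta\Phi(x^\circ)+(1-\theta)\frac\mu2\|z-x^\circ\|^2.\tag{2}$$

We have $x'-y=\theta(z'-z)$ and $20\theta^2=\frac{40}{64}\cdot\frac\mu2\le(1-\theta)\frac\mu2$. By Claim 3 and the convexity of $L$,

$$\Phi(x')\le L(x')+20\theta^2\|z'-z\|^2\le(1-\theta)\Phi(x)+J(z').\tag{3}$$

Together, (2) and (3) give $\Lambda(x',z')\le(1-\theta)\Lambda(x,z)$.

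On all labelings, $|\partial_i\Phi|\le n+2\le2n$. Hence rounding adds at most $4n^2\eta+2n\mu B\eta\le5n^2\eta$ to $\Lambda$, and initially $\Lambda\le5n^2B$. After $K$ pulses,

$$\Lambda\le5n^2\big(Be^{-\theta K}+\eta/\theta\big)\le325n^2B^{-9}.$$

By strong convexity, $\frac\mu2\|x-x^\circ\|^2\le\Phi(x)-\Phi(x^\circ)\le\Lambda$. Using $B\ge96n$, we get

$$\|x-x^\circ\|^2\le41600\,n^2B^{-7}\le5B^{-5}\le B^{-4}.\quad\bullet$$

It remains to see that the labeling being approached gives a good pseudo-flow.

**Claim 5:** Let $g^\circ=g(x^\circ)$. Then $\mathrm{err}(f+g^\circ)\le1/(2R)$.

**Proof:** Let $f^*$ be a maximum flow. Decompose the positive part of $f^*-f$ into cycles and simple paths, each path running from a vertex with $e_v(f)>e^*_v$ to one with $e_v(f)<e^*_v$. The paths respect $r_f$ and have total value $\mathrm{err}(f)/2\le1/2$.

Discard the cycles, and route each path $v_0,\dots,v_k$ through $v_0^-,v_0^+,v_1^-,\dots,v_k^-$. This gives $0\le g^*\le u$ with $\sum_ag^*_a\le n$. Its surplus is zero at free nodes, $\nu$ at $t$, and $-\nu$ at $s$.

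Put $\Delta_i=\sigma_i(g^\circ)-\sigma_i(g^*)$ for every node. Then $\sum_i\Delta_i=0$, and

$$\sum_ix^\circ_i\Delta_i=\sum_a(g^*_a-g^\circ_a)\,d_a(x^\circ)\le hn.\tag{4}$$

Indeed, by Claim 1(a), a term with drop at most $0$ or at least $h$ is non-positive, and any other term is at most $hg^*_a$.

Let $P$ and $Q$ be the sums of $\max(\Delta_i,0)$ and $\max(-\Delta_i,0)$ over the free nodes. At a free node, $\partial_i\Phi(x^\circ)=\mu x^\circ_i-\Delta_i$. Optimality therefore gives $\Delta_i\ge0$ when $x^\circ_i>0$, and $\Delta_i\le\mu B$ when $x^\circ_i<B$. With $M=2n\mu B=n/(32B)$, it follows that

$$\sum_{i\text{ free}}x_i^\circ\Delta_i\ge3H(P-M).\tag{5}$$

The total excess of $f+g^\circ$ on the sink side of a minimum cut is at most $\nu$. Hence $\Delta_t\le Q$. Write $\Delta_t=Q-W$ with $W\ge0$; then $\Delta_s=W-P$. By (4) and (5),

$$hn\ge3H(P-M)+2H(W-P)+H(Q-W)=H(P+Q+W)-3HM.$$

Finally,

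$$\mathrm{err}(f+g^\circ)\le\sum_i|\Delta_i|\le2(P+Q+W)\le\frac{2hn}H+6M\le\frac1{2R}.\quad\bullet$$

**Lemma 1:** A layer that starts with error at most $F$ ends with error at most $F/R$.

**Proof:** Work in units of $F$. By Claims 4 and 1(b), $|g_a(x)-g^\circ_a|\le4B^{-2}$. There are fewer than $n^2$ outer arcs, and each affects two excesses. By Claim 5, the new error is at most $1/(2R)+8n^2B^{-2}\le1/R$. •

We now return to the original units. The zero flow has error $2\nu\le2nU$, so the first stage ends with $\mathrm{err}(f)\le n^{-4}$. Fix a maximum flow $f^*$.

**Claim 6:** If no wide pair leaves $S\subseteq V$, then every pair $(v,w)$ leaving $S$ has $f^*(v,w)=c(v,w)$ and $r_f(v,w)\le n^{-4}$.

**Proof:** For any pseudo-flow, the total residual capacity leaving $S$ is

$$r_f(S,\overline S)=c(S,\overline S)+\sum_{v\in S}e_v(f).\tag{6}$$

So $r_{f^*}(S,\overline S)$ is a non-negative integer within $n^{-4}$ of $r_f(S,\overline S)$. At most $n^2/4$ pairs leave $S$, so $r_f(S,\overline S)\le1/4$. The integer must be zero, and then $r_f(S,\overline S)\le n^{-4}$. •

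**Lemma 2:** The second stage produces a maximum flow and a minimum cut.

**Proof:** Step 1 is correct because $\mathrm{err}(f)<1/2$.

Let $v,w$ be neighbors in different components, named so that $v$ cannot reach $w$ by wide pairs. Apply Claim 6 to the set reachable from $v$. It gives $f^*(v,w)=c(v,w)$ and $r_f(v,w)\le n^{-4}$. The opposite pair is wide, since the two residual capacities of a link sum to at least 1.

Step 2 is therefore well defined. It makes $f_1=f^*$ on all links between components, and changes each by at most $n^{-4}$. Hence the differences $e_v(f_1)-e^*_v$ sum to zero in every component, and

$$\mathrm{err}(f_1)\le n^{-4}+n(n-1)n^{-4}\le n^{-2}.$$

Step 3 cancels all these differences. The two trees together add at most $\mathrm{err}(f_1)$ to any pair. They use only wide pairs inside components, where $f_1=f$. So the result is a pseudo-flow of error zero.

By (6), the residual capacity of $f$ across a minimum cut is at most $n^{-4}$, so no wide pair leaves its source side. Thus the set reachable from $s$ excludes $t$. By Claim 6, $f^*$ saturates the cut defined by that set, which is therefore minimum. •

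## 5. Analysis and Implementation Details

### 5.1. Bounds on Pulses and Memory

**Lemma 3:** Given the saved labels, the second stage takes $O(n)$ pulses and $O(\log(nU))$ further bits per vertex.

**Proof:** Every layer has $F>n^{-4}$, and $F,\eta,N$ are powers of two. By induction on the layers, all values of $f$ are multiples of a single power of two that is at least $n^{-O(1)}$. Flows and excesses thus have $O(\log(nU))$ bits. A vertex reading a neighbor's message can replay the layers and evaluate $f$ on that link exactly within this space.

To find the components, a token performs a depth-first traversal of the links. Whenever it meets a vertex not yet reached by a directed search, it first runs a directed depth-first search from there along wide pairs. It carries a counter for the finishing times of these searches. A vertex finds an unvisited neighbor by listening for one pulse, as in [Awer 1985]. So the token makes $O(n)$ moves, each taking $O(1)$ pulses.

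We use a standard fact [CLRS 2009, Section 22.5]: if an edge leads from one strongly connected component to another, the first has the larger maximum finishing time. Consequently the largest finishing time reachable from $v$ belongs to $v$'s own component. Propagating maxima for $n$ pulses gives each component a name and a root.

Breadth-first searches build the two trees and the cut in $O(n)$ pulses. The amounts in step 3 are subtree sums, found in $O(n)$ more pulses. Each vertex keeps its component name, its two parents, and the two amounts exchanged with them. Together with the saved labels, these determine the final flow on each link from its two ends. •

**Theorem 1:** In the model of Section 2, with integer capacities at most $U$, let $R$ be a power of two with $2\le R\le n$. An exact maximum flow, possibly fractional, and a minimum cut can be computed deterministically in

$$O\!\left(nR\log^2n\cdot\frac{\log(nU)}{\log R}\right)\text{ pulses, with }\ O\!\left(\log n\cdot\frac{\log(nU)}{\log R}\right)\text{ bits per vertex.}$$

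In particular, for every fixed $\varepsilon>0$, it suffices to have $O(\log(nU))$ bits per vertex and $O(n^{1+\varepsilon}\log(nU))$ pulses.

**Proof:** Correctness follows from Lemmas 1 and 2. There are $O(\log(nU)/\log R)$ layers. Each has $K=O(nR\log^2n)$ iterations and saves two $O(\log n)$-bit labels per vertex.

An iteration takes one pulse. On reading the message of $w$, vertex $v$ evaluates $f(w,v)$ and the values $g_a(y)$ of the two outer arcs of that link. It adds them to running sums and forgets them. The sums, with the inner arc, give $\sigma_{v^-}(y)$ and $\sigma_{v^+}(y)$. The numbers involved have a common denominator and $O(\log(nU))$ bits, so the arithmetic is exact up to the rounding in Figure 1. Lemma 3 covers the second stage.

For the last statement assume $\varepsilon\le1$, and take the least power of two $R\ge\max(2,n^{\varepsilon/2})$. •

At the other end of the trade-off, $R=2$ gives $O(n\log^2n\log(nU))$ pulses with $O(\log n\log(nU))$ bits per vertex.

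### 5.2. Lower Bounds

**Theorem 2:** For $U\ge2$, every deterministic max-flow algorithm in the model of Section 2 needs $\Omega(n)$ pulses and $\Omega(\log(nU))$ bits at some vertex in the worst case. This holds even if vertex names are not charged to memory.

**Proof:** Take a directed path on $n$ vertices from $s$ to $t$. Its first edge has capacity $k\in\{1,\dots,U\}$, and the others have capacity $U$. The last edge must carry $k$. Its ends need $\Omega(n)$ pulses to learn this, and $\log U$ bits between them to record it.

For the $\log n$ term, let $k=\lfloor n/2\rfloor-1$ and let $\pi$ be a permutation of $\{1,\dots,k\}$. Use unit edges $(s,a_i)$ and $(b_i,t)$, and $(a_i,b_{\pi(j)})$ for all $j\le i$. A leftover vertex is attached to $t$. By induction on $i$, the unique maximum flow matches $a_i$ to $b_{\pi(i)}$.

Suppose $\pi$ and $\rho$ first differ at $i$, and put $i'=\rho^{-1}(\pi(i))>i$. The edge $(a_{i'},b_{\pi(i)})$ exists in both networks, and carries 0 in the first and 1 in the second. So the $k!$ networks end with different memory contents, and some vertex needs $(\log k!)/n=\Omega(\log n)$ bits. •

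### 5.3. Integral Flows and Real Capacities

Theorem 1 needs integer capacities and may return a fractional flow. A different, slower algorithm removes both restrictions. It combines rotating pointers [PDDK 1996], the path and cycle augmentations used for stable allocations [DM 2010], and levels as in [Gold 1985] and [Kav 2014].

Here each edge $a\in E$ carries its own flow in $[0,c(a)]$. Order the edges lexicographically by the names of their ends. Each vertex $v$ has a *level* $l_v$, initially 0. It also has a *hand*, which points to an incident edge, entering or leaving, and starts at the first. A *tick* moves the hand to the next incident edge. After the last edge, the hand returns to the first and $l_v$ grows by 1.

Let $k_v(a)$ count the ticks that have moved $v$'s hand off $a$. It equals $l_v+1$ if $a$ precedes the hand, and $l_v$ otherwise. For $a=(v,w)$ put $j(a)=k_v(a)-k_w(a)$. The edge is *open* for its tail if $j(a)=0$, and for its head if $j(a)=1$.

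A vertex may *hold* the edge at its hand. It then stores the flow on that edge, and the other end is its parent. Its *room* is the amount it can still send to its parent along that edge. To *release* is to give up the held edge and tick. An edge held by nobody is, by definition, empty if $j(a)\le0$ and saturated if $j(a)\ge1$.

Initially nothing is held. While $l_s<2n$, follow parents from $s$ to a root $r$, and perform the first step below that applies. If $r\ne t$, let $a$ be the edge at its hand and $w$ the other end.

1. If $r=t$, push the minimum room along the path from $s$ to $t$. One holder on the path with no room releases.
2. If $w$ holds $a$, then $w$ releases, and $r$ holds $a$ with the same flow.
3. If $a$ is not open for $r$, then $r$ ticks.
4. Otherwise $r$ holds $a$ with its present flow. If this closes a cycle, push the minimum room around it, and let one holder on it with no room release.

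**Claim 7:** After every step, the held edges form a forest, each is open for its holder, and the edge values form a flow.

**Proof:** A tick changes $j$ by one on the edge at the hand, and nowhere else. In step 3, that edge is not held and $j$ does not move between 0 and 1, so its flow is unchanged.

A holder with no room is either the tail of a saturated edge or the head of an empty one. Its release moves $j$ from 0 to 1 in the first case and from 1 to 0 in the second. Again the flow is unchanged.

In step 2, the tick of $w$ makes $a$ open for $r$, and reversing the edge between a root and its child preserves the forest. A cycle created in step 4 is broken at once. Finally, pushes respect capacities and follow an $s$–$t$ path or a cycle. •

**Theorem 3:** In the model of Section 2 with positive real capacities, a maximum flow can be computed deterministically in $O(n^2m)$ pulses. Each vertex uses $O(\log n)$ bits and $O(1)$ real registers, which are only added, subtracted, and compared. For integer capacities at most $U$, the flow is integral and each vertex uses $O(\log(nU))$ bits.

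**Proof:** If $v$ holds $a$ and has parent $w$, then $l_w\le k_w(a)\le k_v(a)+1=l_v+1$. So the root $r$ in any step has level at most $3n-2$. A vertex ticks only as this root, or on releasing an edge that it took as this root at the same level. Thus levels stay below $3n$, and there are at most $6nm$ ticks.

A step without a tick adds a held edge, and a tick removes at most one. Hence there are $O(nm)$ steps.

An unsaturated edge has $j\le1$, and a non-empty edge has $j\ge0$. So the level falls by at most 2 along any residual edge. At the end $l_s=2n$, while $t$ has never ticked. No augmenting path exists, and the flow is maximum.

A token performs a step in $O(n)$ pulses. It walks from $s$ to $r$, and if necessary from $w$ to its root, carrying the minimum room. It then retraces its walks and applies the changes. Each vertex needs one return pointer per walk, and finds its next incident edge by listening for one pulse. With integer capacities, every room is an integer. •

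## 6. Conclusions

A distributed max-flow computation needs no storage for the edges. With polynomially bounded integer capacities, a constant number of words per vertex is enough to find an exact maximum flow in a number of pulses within a factor $n^\varepsilon$ of the worst-case optimum.

For integral flows and for real capacities, we obtain constant storage per vertex only with $O(n^2m)$ pulses. We do not know whether these cases can be made nearly linear, or whether the factor $n^\varepsilon$ can be made polylogarithmic without more memory.
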